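# Nearly Tight Bounds on the Size of Convex Hull Formulations for Unsplittable Node Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many linear inequalities are needed, with auxiliary variables allowed, to describe the convex hull of the flows through a node with the *no-split no-merge* (NSNM) requirement. For $n$ incoming and $m$ outgoing arcs, the known description has size of order $nm$. We show that this is nearly optimal in the worst case: for suitable integer capacities of polynomial encoding length, every description has size $\Omega(nm/\log(n+m))$. When $n=m$, size $n^{2-o(1)}$ is needed already for capacities $1,\dots,n$ on both sides, and with high probability for capacities drawn independently from a continuous distribution. In the other direction, a node with $d_u$ distinct incoming and $d_v$ distinct outgoing capacities has a description of size $O((n+m+d_ud_v)\log(n+m))$. For all values of the four parameters, this is worst-case optimal up to a factor $O(\log^2(n+m))$. Finally, we show that the saving can disappear when outgoing arcs carry fixed-charge variables.

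**Keywords:** Network optimization; Unit trains; Extended formulations; Nonnegative rank.

## 1 Introduction

We study nodes at which each nonzero incoming flow must leave intact on an outgoing arc of its own. We ask whether a linear description of the convex hull of this requirement must be as large as the number of pairs of arcs.

### 1.1 Motivation

Davarnia, Richard, Içyüz-Ay and Taslimi [2] introduced the NSNM requirement to model yards where unit trains cannot be recomposed. They describe its convex hull using one assignment variable for each pair of an incoming and an outgoing arc. They find this description too large for practical time-space networks, and turn to cutting planes.

There is good reason to expect a smaller description. The requirement says that the outgoing flow vector is a rearrangement of the incoming one, up to zeros. The hull of the rearrangements of a fixed vector is a permutahedron, whose quadratic assignment formulation can be replaced by one of size $O(n\log n)$ built from a sorting network [4]. Moreover, the NSNM hull has dimension only $n+m-1$. We show that such a compression is possible when there are few pairs of distinct capacities, and impossible in general.

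### 1.2 Literature Review

Besides the assignment formulation, [2] gives lifting procedures and families of facets. Salemi and Davarnia [11] encode the matching at a node by index variables inside a decision diagram, but do not describe the convex hull. We are not aware of an earlier superlinear lower bound on the size of its extended formulations.

The sorting network formulation of Goemans [4] was generalized by Kaibel and Pashkovich [5], and permutation-invariant sets are convexified in [6]. Unequal capacities destroy the invariance that these constructions use. Quadratic lower bounds are known for *symmetric* formulations of the permutahedron [9] and for all formulations of the Birkhoff polytope [3]. The latter bound does not pass to projections, as the permutahedron shows.

Our proofs rest on the factorization theorem of Yannakakis [14]. The lower bounds follow the standard plan of weighting entries of a slack matrix and limiting the weight that one rank-one term can capture; see [3], and [10] for a recent example. The upper bound uses sorting networks as in [4] and the classical characterization of convex order [13]. It also shares nonnegative factors between distant blocks of a matrix, an idea used for polygons by Shitov [12] and by Kwan, Sauermann and Zhao [7].

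### 1.3 Contribution

Our main result, Proposition 1, determines the worst-case size of a convex hull formulation up to logarithmic factors. In Section 2.1, we identify a pattern of interleaved capacities that forces nearly quadratic size. These bounds assume no symmetry of the formulation. They apply in particular to every sharp mixed integer linear formulation, since its LP relaxation projects onto the hull. In Section 2.2, we give a formulation that pairs capacities instead of arcs. In Section 2.3, we show that fixed charges can force size $nm$ even when all outgoing capacities are equal.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $t^+=\max\{t,0\}$. Logarithms are in base 2. The $j$th unit vector is $e^j$, and $\chi^U$ is the incidence vector of a set $U$. The convex hull of a set $\mathcal S$ is $\mathcal{PS}$. The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system, with any number of variables and equations, whose solution set projects onto $P$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

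## 2 Polyhedral Analysis

All proofs are given in the Appendix. Consider a node with incoming capacities $u_1,\dots,u_n>0$ and outgoing capacities $v_1,\dots,v_m>0$. Let $\mathcal S^{n,m}$ be the set of vectors $(x;y)$ such that $0\le x\le u$, $0\le y\le v$, and the nonzero entries of $x$ and $y$ form the same multiset. Let $w_{i,j}=\min\{u_i,v_j\}$. By Propositions 3 and 12 of [2], $\mathcal{PS}^{n,m}$ has dimension $n+m-1$ and is the projection of

$$
x_i=\sum_j w_{i,j}z_{i,j},\quad y_j=\sum_i w_{i,j}z_{i,j},\quad \sum_j z_{i,j}\le1,\quad \sum_i z_{i,j}\le 1,\quad z\ge0. \tag{1}
$$

Hence $\operatorname{xc}(\mathcal{PS}^{n,m})\le nm+n+m$.

**Proposition 1.** *For $1\le d_u\le n$ and $1\le d_v\le m$, let $\Xi$ be the largest value of $\operatorname{xc}(\mathcal{PS}^{n,m})$ over nodes with at most $d_u$ distinct incoming and at most $d_v$ distinct outgoing capacities. There are absolute constants $c,C>0$ such that*

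$$
c\left(n+m+\frac{d_ud_v}{\log(2\min\{d_u,d_v\})}\right)\le\Xi\le C\,(n+m+d_ud_v)\log(n+m).
$$

*The lower bound holds for a node whose capacities are integers with $O((n+m)\log(n+m))$ bits.* □

Taking $d_u=n$ and $d_v=m$ shows that (1) cannot be improved by more than a logarithmic factor in the worst case.

We use the following facts about a polytope $P$ of positive dimension; see [3, 4, 14].

- **(F1)** The matrix of slacks of finitely many valid inequalities at finitely many points of $P$ has nonnegative rank at most $\operatorname{xc}(P)$. Equality holds if the points have convex hull $P$ and the inequalities, together with some equations, describe $P$.
- **(F2)** The value $\operatorname{xc}(P)$ is at least $\dim(P)+1$, at least the logarithm of the number of faces of $P$, and at least $\operatorname{xc}(F)$ for every face $F$ of $P$.

### 2.1 Lower Bounds

#### 2.1.1 Ladder Inequalities.

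For $p,q\ge1$, a *$(p,q)$-ladder* consists of the following distinct arcs:

- $q$ *low* incoming arcs, with capacities $c_1,\dots,c_q$;
- $p$ *middle* incoming arcs, with capacities $t_1,\dots,t_p$;
- $q$ *high* incoming arcs, with capacities $a_1,\dots,a_q$;
- $q$ outgoing arcs, called *exits*, with capacities $b_1,\dots,b_q$.

With $t_0=\max_k c_k$, we require that

$$
t_0<t_1<\dots<t_p\le a_1\le b_1<a_2\le b_2<\dots<a_q\le b_q. \tag{2}
$$

We denote the flow on exit $k$ by $\hat y_k$. Let $F$ be the set of points of $\mathcal{PS}^{n,m}$ that vanish outside the ladder and satisfy $\sum_i x_i/u_i=q$.

Select $\tau\in[p]$ and a binary word $W$ of length $l\in\{0,\dots,q\}$. Set $\phi_i=0$ if $i$ is high arc $k$ for some $k>l$, and $\phi_i=(u_i-t_{\tau-1})^+$ for every other incoming arc $i$. The *ladder inequality* $(W,\tau)$ is

$$
\sum_{k=1}^{l}W_k(\hat y_k-t_{\tau-1})\le\sum_i\phi_i\frac{x_i}{u_i}. \tag{3}
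$$

Next, select $B\in\{0,1\}^q$, a position $j$ with $B_j=0$, and $\sigma\in[p]$. The point $(B,j,\sigma)$ of $F$ is obtained by feeding every exit from a saturated incoming arc. Exit $j$ is fed by middle arc $\sigma$. Exit $k\ne j$ is fed by high arc $k$ if $B_k=1$, and by low arc $k$ if $B_k=0$.

We write $B_{\le l}$ for the prefix of $B$ of length $l$, and $B_{<j}$ for $B_{\le j-1}$.

**Proposition 2.** *The set $F$ is a face of $\mathcal{PS}^{n,m}$, and (3) is valid for $F$. The slack of inequality $(W,\tau)$ at point $(B,j,\sigma)$ has the following properties.*

*(i) If $W$ is a prefix of $B$, the slack is $0$ when $\tau>\sigma$, and is $\delta_\sigma:=t_\sigma-t_{\sigma-1}$ when $\tau=\sigma$.*

*(ii) If $\tau=\sigma$, $l\ge j$ and $W\ge(B+e^j)_{\le l}$ componentwise, the slack is at most $q\,t_{\sigma-1}$. It is $0$ if, in addition, $W=(B+e^j)_{\le l}$.* □

**Example 1.** Let $u=v=(1,\dots,6)$. There is a $(2,2)$-ladder with low arcs $1,2$, middle arcs $3,4$, high arcs $5,6$ and exits $5,6$. For $W=(1)$ and $\tau=1$, inequality (3) reads

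$$y_5-2\le\tfrac13x_3+\tfrac12x_4+\tfrac35x_5.$$

Variable $x_6$ is absent because a flow of 6 does not fit on outgoing arc 5. The point with $B=(0,1)$ and $j=\sigma=1$ has $x_3=y_5=3$ and $x_6=y_6=6$. It is tight, as (ii) states. If $W$ is replaced by the empty word, the slack becomes 1, as (i) states.

#### 2.1.2 Bounds Obtained from Ladders.

For a random word $B$, there are on average $pq/2$ points $(B,j,\sigma)$. Each has positive slack in its own inequality $(B_{<j},\sigma)$. Property (i) prevents a rank-one term from accounting for these slacks at two values of $\sigma$. Property (ii) prevents it from accounting for many positions $j$, on average over $B$.

The argument is strongest when the middle capacities grow quickly, because all the slacks in (ii) are then negligible compared with $\delta_\sigma$.

**Proposition 3.** *Assume that the node contains a $(p,q)$-ladder with $t_\sigma>2(pq)^4t_{\sigma-1}$ for all $\sigma\in[p]$. Then*
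$$\operatorname{xc}(\mathcal{PS}^{n,m})\ge\frac{pq}{4\log(q+1)}.\qquad\square$$

Using only the zero slacks, we obtain a slightly weaker bound that depends only on the order of the capacities.

**Proposition 4.** *Assume that the node contains a $(p,q)$-ladder. Then*
$$\operatorname{xc}(\mathcal{PS}^{n,m})\ge\frac{pq}{2}\cdot4^{-\sqrt{\log(3pq^2)}}.\qquad\square$$

Large ladders are common, as the next result shows.

**Proposition 5.** *Let $n=m\ge2$.*

*(i) If $u=v$ and $u$ has $d$ distinct entries, then $\operatorname{xc}(\mathcal{PS}^{n,n})\ge(n+d^2)\,2^{-O(\sqrt{\log n})}$.*

*(ii) If all $2n$ capacities are drawn independently from one continuous distribution on $(0,\infty)$, then $\operatorname{xc}(\mathcal{PS}^{n,n})\ge n^2\,2^{-O(\sqrt{\log n})}$ with probability at least $1-\exp(-n/400)$.* □

### 2.2 Extended Formulations over Capacity Classes

We group arcs of equal capacity into classes, and record only the number of trains sent between each pair of classes. The difficulty is to link these numbers to the individual arc flows with few inequalities.

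For $\mu,d\ge1$ and reals $\rho_0\le\dots\le\rho_d$, define

$$
\mathcal H(\mu;\rho_0,\dots,\rho_d)=\Big\{(y;h)\ \Big|\ \exists\,\pi\ge0:\ \sum_c\pi_{j,c}=1,\ \ y_j=\sum_c\rho_c\pi_{j,c},\ \ h_c=\sum_j\pi_{j,c}\Big\},
$$

where $j\in[\mu]$ and $c\in\{0,\dots,d\}$. This is the convex hull of the vectors with entries among the $\rho_c$, each listed with its histogram. A sorting network handles the order of the entries of $y$. About $\mu d$ inequalities remain, which compare the sorted vector with the histogram. Their slacks are built from the functions

$$
L_{k,l}(\xi,\eta)=\begin{cases}(k-\xi)^+&\text{if }\eta\le l,\\(\xi-k)^+&\text{if }\eta>l.\end{cases}
$$

**Proposition 6.** *For $\nu\ge2$, the matrix with entries $L_{k,l}(\xi,\eta)$, whose rows $(k,l)$ and columns $(\xi,\eta)$ range over $\{0,\dots,\nu-1\}^2$, has nonnegative rank $O(\nu\log\nu)$.* □

**Proposition 7.** *It holds that $\operatorname{xc}(\mathcal H(\mu;\rho_0,\dots,\rho_d))=O((\mu+d)\log(\mu+d))$, with a constant independent of $\rho$.* □

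Let $N_1,\dots,N_{d_u}$ and $M_1,\dots,M_{d_v}$ be the classes of incoming and outgoing arcs, in increasing order of capacity. Let $\omega_{f,g}$ be the common value of $w_{i,j}$ on $N_f\times M_g$. With new variables $\zeta_{f,g}$, consider

$$
\Big(x_{N_f};\ |N_f|-\sum_g\zeta_{f,g},\ \zeta_{f,1},\dots,\zeta_{f,d_v}\Big)\in\mathcal H(|N_f|;0,\omega_{f,1},\dots,\omega_{f,d_v}),\quad\forall f, \tag{4a}
$$

$$
\Big(y_{M_g};\ |M_g|-\sum_f\zeta_{f,g},\ \zeta_{1,g},\dots,\zeta_{d_u,g}\Big)\in\mathcal H(|M_g|;0,\omega_{1,g},\dots,\omega_{d_u,g}),\quad\forall g. \tag{4b}
$$

**Proposition 8.** *The projection of (4a)–(4b) onto $(x;y)$ is $\mathcal{PS}^{n,m}$. Consequently, $\operatorname{xc}(\mathcal{PS}^{n,m})=O((n+m+d_ud_v)\log(n+m))$.* □

Propositions 5 and 8 show that *every* node with $u=v$ and $d$ distinct capacities has extension complexity $n+d^2$, up to a factor $n^{o(1)}$.

### 2.3 Fixed Charges

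Running a train usually has a cost that does not depend on its length. We model this by

$$\mathcal G^{n,m}=\{(x;y;s)\mid (x;y)\in\mathcal S^{n,m},\ s\in\{0,1\}^m,\ y_j\le v_js_j\ \ \forall j\}.$$

**Proposition 9.** *Assume that $u_1<\dots<u_n=v_1=\dots=v_m$. Then $\operatorname{xc}(\mathcal{PG}^{n,m})\ge nm$. In contrast, if $n=m\ge2$, then $\operatorname{xc}(\mathcal{PS}^{n,n})=\Theta(n\log n)$.* □

Our results concern exact linear descriptions of the hull. The constants in Proposition 8 are large, and we make no claim about computational performance. We do not know whether the logarithmic loss in Proposition 3 can be removed, or whether its bound can be reached with polynomially bounded integer capacities.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* We use Propositions 3 and 8, which are proved below. The upper bound follows from Proposition 8.

By (F2), every node has extension complexity at least $n+m$. By symmetry, assume that $d_v\le d_u$. If $d_v\le2$, then $d_ud_v\le2n$, so unit capacities give the lower bound.

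Otherwise, let $q=\lfloor d_v/3\rfloor\ge d_v/5$, $p=d_u-2q\ge d_u/3$, and $K=2(pq)^4+1$. Form a ladder with $c_k=1$, $t_\sigma=K^\sigma$ and $a_k=b_k=K^p+k$. It uses $d_u\le n$ incoming arcs and $q\le m$ outgoing arcs. Give capacity $1$ to the remaining incoming arcs and capacity $b_1$ to the remaining outgoing arcs. The numbers of distinct capacities are at most $d_u$ and $d_v$, and their encoding lengths are as stated. Proposition 3 gives the bound $d_ud_v/(60\log d_v)$. Averaging it with $n+m$ yields the result. □

### A.2 Proof of Proposition 2

*Proof.* Setting the flows outside the ladder to zero defines a face. A point of $\mathcal S^{n,m}$ on this face has at most $q$ nonzero incoming flows, so it satisfies $\sum_ix_i/u_i\le q$. Hence $F$ is a face. It is the convex hull of the points at which each exit $k$ is fed by its own saturated incoming ladder arc $i(k)$, all other incoming flows being zero.

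Let $\theta=t_{\tau-1}$ and consider such a point. For $k\le l$, we have $u_{i(k)}\le b_k\le b_l$. By (2), $i(k)$ is not a high arc of index larger than $l$, so $\phi_{i(k)}=(\hat y_k-\theta)^+$. The slack of (3) is therefore

$$
\sum_{k\le l}\big[(\hat y_k-\theta)^+-W_k(\hat y_k-\theta)\big]+\sum_{k>l}\phi_{i(k)}. \tag{5}
$$

Every term is nonnegative, which proves validity.

We now evaluate (5) at $(B,j,\sigma)$, using $c_k\le\theta<a_k$. An exit $k\ne j$ contributes $0$ if $k>l$ or $W_k=B_k$. It contributes $\theta-c_k\le\theta$ if $W_k=1$ and $B_k=0$. Exit $j$ contributes $(t_\sigma-\theta)^+$ if $j>l$ or $W_j=0$, and $(\theta-t_\sigma)^+$ otherwise. Both (i) and (ii) follow. □

### A.3 Proof of Proposition 3

*Proof.* We proceed in three steps. The first is valid for every ladder.

**Step 1: assigning points to terms.** The face $F$ has positive dimension, since the exits can all be fed by low arcs or all by high arcs. By (F1) and (F2), the slack of $(W,\tau)$ at $(B,j,\sigma)$ can be written as

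$$\sum_{r=1}^R\alpha_r(W,\tau)\,\beta_r(B,j,\sigma),$$

where $\alpha_r,\beta_r\ge0$ and $R\le\operatorname{xc}(\mathcal{PS}^{n,m})$. By Proposition 2(i), we can *assign* each point $(B,j,\sigma)$ to one index $r$ such that

$$
\alpha_r(B_{<j},\sigma)\,\beta_r(B,j,\sigma)\ge\delta_\sigma/R. \tag{6}
$$

Suppose that $(B,j,\sigma)$ and $(B,j',\sigma')$ are assigned to $r$, with $\sigma<\sigma'$. Then $\alpha_r(B_{<j'},\sigma')\beta_r(B,j,\sigma)>0$, contradicting Proposition 2(i). Thus all points with word $B$ that are assigned to $r$ have the same last component, which we call $\sigma_r(B)$. Let $J_r(B)$ be the set of their positions $j$.

For $B$ uniform in $\{0,1\}^q$, the expected number of points with word $B$ is $pq/2$. Hence

$$
\sum_{r=1}^R\mathbb E\,|J_r(B)|=\frac{pq}{2}. \tag{7}
$$

**Step 2: an injection.** We may assume that $R\le pq$, since otherwise the result is clear. The growth assumption then gives

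$$
\delta_\sigma>qR^3t_{\sigma-1},\qquad\forall\sigma\in[p]. \tag{8}
$$

Fix $r$ and omit it from the notation. For $j,j'\in J(B)$ and $\sigma=\sigma(B)$, Proposition 2(i) and (6) give

$$\alpha(B_{<j},\sigma)\beta(B,j',\sigma)\le\delta_\sigma\le R\,\alpha(B_{<j'},\sigma)\beta(B,j',\sigma).$$

It follows that

$$
\alpha(B_{<j},\sigma)\le R\,\alpha(B_{<j'},\sigma). \tag{9}
$$

Fix $k\ge1$. We claim that the map $(B,U)\mapsto(B+\chi^U,\min U)$ is injective on the pairs with $U\subseteq J(B)$ and $|U|=k$.

Assume by contradiction that distinct pairs $(B,U)$ and $(B',U')$ have the same image $(D,j_0)$. Then $U\neq U'$ and $B_{<j_0}=B'_{<j_0}$. If $\sigma(B)<\sigma(B')$, then $\alpha(B'_{<j_0},\sigma(B'))\beta(B,j_0,\sigma(B))>0$, contradicting Proposition 2(i). By symmetry, $\sigma(B)=\sigma(B')=:\sigma$.

Let $j$ be the least element of the symmetric difference of $U$ and $U'$. Without loss of generality, $j\in U$. Since $|U|=|U'|$, the set $U'$ has an element larger than $j$. Let $j'$ be the least such element, and let $W=B'_{<j'}$. This word has length $l=j'-1\ge j$. It agrees with $B$ before position $j$, and with $D$ in positions $j,\dots,l$. As $D\ge B+e^j$, we obtain $W\ge(B+e^j)_{\le l}$. By Proposition 2(ii),

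$$\alpha(W,\sigma)\beta(B,j,\sigma)\le q\,t_{\sigma-1}.$$

Applying (9) to $B$ and then to $B'$ gives

$$\alpha(B_{<j},\sigma)\le R\,\alpha(B_{<j_0},\sigma)=R\,\alpha(B'_{<j_0},\sigma)\le R^2\alpha(W,\sigma).$$

Together with (6), these inequalities yield $\delta_\sigma/R\le R^2q\,t_{\sigma-1}$. This contradicts (8) and proves the claim.

**Step 3: counting.** The map has at most $q2^q$ images, so $\mathbb E\binom{|J(B)|}{k}\le q$ for each $k\in[q]$. Summing over $k=0,\dots,q$ gives $\mathbb E\,2^{|J(B)|}\le1+q^2$. By Jensen's inequality, $\mathbb E|J(B)|\le2\log(q+1)$. Substituting in (7) yields $R\ge pq/(4\log(q+1))$. □

### A.4 Proof of Proposition 4

*Proof.* We first prove a moment bound. Let $\mathcal A$ be any set of binary words, and let $B$ be uniform in $\{0,1\}^q$. For $0\le s<t\le q$, let $X_{s,t}$ count the positions $j\in\{s+1,\dots,t\}$ such that $B_j=0$ and $B_{<j}$ is the longest prefix of $(B+e^j)_{\le t}$ that belongs to $\mathcal A$. This variable depends only on $B_{\le t}$. Write $\mathbb E_s$ for expectation conditional on $B_{\le s}$. For $s<s'<t$, the definition gives

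$$
X_{s,t}\le X_{s,s'}+X_{s',t}. \tag{10}
$$

Further, $\mathbb E_sX_{s,t}\le1$. Indeed, for a counted position $j$, the word $(B+e^j)_{\le t}$ determines $j$ through its longest prefix in $\mathcal A$, and hence determines $B_{\le t}$. For fixed $B_{\le s}$, there are therefore at most $2^{t-s}$ counted pairs $(B_{\le t},j)$.

Fix an integer $k\ge2$, and let $T_h=3^h2^{k(k-1)}$. We show by induction on $h$ that $\mathbb E_sX_{s,t}^k\le T_h$ whenever $t-s\le2^h$. For $h=0$, this holds because $X_{s,s+1}\le1$.

Assume that the statement holds for $h$. For $t-s\le2^h$ and $1\le i\le k$, Hölder's inequality gives

$$\mathbb E_sX_{s,t}^i\le(\mathbb E_sX_{s,t})^{\frac{k-i}{k-1}}(\mathbb E_sX_{s,t}^k)^{\frac{i-1}{k-1}}\le T_h^{\frac{i-1}{k-1}}.$$

Now let $2^h<t-s\le2^{h+1}$ and $s'=s+2^h$. By (10),

$$
\mathbb E_sX_{s,t}^k\le\sum_{i=0}^k\binom ki\,\mathbb E_s\Big[X_{s,s'}^i\,\mathbb E_{s'}X_{s',t}^{k-i}\Big]\le2T_h+2^kT_h^{\frac{k-2}{k-1}}\le3T_h.
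$$

The term $2T_h$ accounts for $i=0$ and $i=k$, and the last inequality holds because $T_h^{1/(k-1)}\ge2^k$. This completes the induction. Taking $h=\lceil\log q\rceil$, we obtain

$$
\mathbb E X_{0,q}^k\le3q^2\,2^{k(k-1)}. \tag{11}
$$

We now use Step 1 of Section A.3. Fix $r$. For $\sigma\in[p]$, let $X^{(\sigma)}$ be the variable $X_{0,q}$ defined by $\mathcal A=\{W\mid\alpha_r(W,\sigma)>0\}$. Suppose that $(B,j,\sigma)$ is assigned to $r$. Then $B_{<j}\in\mathcal A$ and $\beta_r(B,j,\sigma)>0$. By the zero slacks in Proposition 2(ii), no prefix of $B+e^j$ of length at least $j$ belongs to $\mathcal A$. Thus $j$ is counted by $X^{(\sigma)}$.

It follows that $|J_r(B)|\le\max_\sigma X^{(\sigma)}$. By Jensen's inequality and (11),

$$\mathbb E|J_r(B)|\le\Big(\sum_{\sigma=1}^p\mathbb E\big(X^{(\sigma)}\big)^k\Big)^{1/k}\le2^{k-1}(3pq^2)^{1/k}.$$

Choose $k=\lceil\sqrt{\log(3pq^2)}\,\rceil\ge2$. The right-hand side is then at most $4^{\sqrt{\log(3pq^2)}}$, and (7) gives the result. □

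### A.5 Proof of Proposition 5

*Proof.* Suppose that there is a chain $u_{i_1}\le v_{j_1}<u_{i_2}\le v_{j_2}<\dots<u_{i_\kappa}\le v_{j_\kappa}$ with $\kappa\ge3$. Let $p=q=\lfloor\kappa/3\rfloor$. Take the first $q$ incoming arcs of the chain as low arcs, the next $q$ as middle arcs, and the next $q$ as high arcs, whose partners in the chain are the exits. Proposition 4 gives $\operatorname{xc}(\mathcal{PS}^{n,n})\ge\kappa^22^{-O(\sqrt{\log n})}$. This bound also holds for $\kappa<3$, because $\operatorname{xc}(\mathcal{PS}^{n,n})\ge2n$.

(i) There is a chain with $\kappa=d$. Average the resulting bound with $2n$.

(ii) Divide $(0,\infty)$ into $2n$ consecutive intervals of equal probability. Let $\kappa$ be the number of $s\in[n]$ such that interval $2s-1$ contains an incoming capacity and interval $2s$ contains an outgoing capacity. There is a chain of length $\kappa$, and $\mathbb E\kappa\ge(1-\exp(-1/2))^2n>0.15n$. Changing one of the $2n$ capacities changes $\kappa$ by at most 1. The bounded differences inequality [8] then gives $\Pr[\kappa\le\mathbb E\kappa-\lambda]\le\exp(-\lambda^2/n)$. With $\lambda=n/20$, we obtain $\kappa\ge n/10$ with the stated probability. □

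### A.6 Proof of Proposition 6

*Proof.* By enlarging the matrix, we may assume that $\nu$ is a power of 8. We exhibit $O(\nu\log\nu)$ nonnegative functions on the box $\{0,\dots,\nu-1\}^2$, independent of $(k,l)$, whose conic hull contains every row. Fix a row, and view it as the following function on $\mathbb Z^2$:

$$
L(\xi,\eta)=(k-\xi)^++\mathbf 1[\eta>l]\,(\xi-k). \tag{12}
$$

**Step 1: simple functions.** An *$s$-cell* is a set $Q=I\times J$ with $I=\{as,\dots,as+s-1\}$ and $J=\{bs,\dots,bs+s-1\}$, where $a,b\in\mathbb Z$. A function is *simple* on $Q$ if it equals $A(\xi)+g_\eta(\xi)$ there, where $A\ge0$ and each $g_\eta$ is affine and nonnegative on $I$. The simple functions form a cone with $3s$ generators:

$$\mathbf 1[\xi=\xi_0],\qquad \mathbf 1[\eta=\eta_0](\xi-\min I),\qquad \mathbf 1[\eta=\eta_0](\max I-\xi),\qquad \xi_0\in I,\ \eta_0\in J.$$

We need two observations.

(a) If $(k,l)\notin Q$, then $L-\min_QL$ is simple on $Q$. Indeed, if $k\notin I$, then $L$ is affine in $\xi$ for each $\eta$. If $l\notin J$, then $L$ depends only on $\xi$.

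(b) On every cell $Q$, the function $\max_QL-L$ is simple. To see this, let $g_\eta$ be an affine function that agrees with $L(\cdot,\eta)$ at the endpoints of $I$. By (12), $g_\eta-L(\cdot,\eta)$ is nonnegative on $I$ and independent of $\eta$. The remainder $\max_QL-g_\eta$ is affine and nonnegative on $I$.

**Step 2: periodic copies of $L$.** The *position* of an $s$-cell is $(X,Y)=(a-\lfloor k/s\rfloor,\ b-\lfloor l/s\rfloor)$. Its points satisfy

$$
|\xi-k-sX|<s,\qquad|\eta-l-sY|<s. \tag{13}
$$

For $z\in\mathbb Z$, *$s$-core $z$* is the union of the $s$-cells with $|X-8z|\le3$ and $|Y-8z|\le3$. These cores are disjoint. Define

$$
\Gamma_s(\xi,\eta)=\begin{cases}L(\xi-8sz,\ \eta-8sz)&\text{on $s$-core }z,\\ s&\text{on the other $s$-cells with }|X-Y|\le2,\\0&\text{elsewhere.}\end{cases}
$$

This function is invariant under translation by $(8s,8s)$, and $0\le\Gamma_s\le4s$ by (13). By (b), $\max_Q\Gamma_s-\Gamma_s$ is simple on every $s$-cell $Q$. We claim that

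$$
\min_QL\ge\max_Q\Gamma_s\quad\text{for every $s$-cell $Q$ outside $s$-core }0. \tag{14}
$$

If $Q$ lies in another core, then $X,Y\ge5$ or $X,Y\le-5$, so $L\ge4s$ on $Q$ by (13). If $Q$ lies in no core and $|X-Y|\le2$, then $X,Y\ge2$ or $X,Y\le-2$, so $L\ge s$ on $Q$. On all remaining cells, $\Gamma_s=0$. This proves (14).

**Step 3: the difference $\Gamma_{8s}-\Gamma_s$ is simple on every $s$-cell $Q$.** The cell $Q$ is contained in a single $8s$-cell. There are two cases.

First, assume that $Q$ lies in an $8s$-core. Both functions are invariant under translation by $(64s,64s)$, so we may assume that this is $8s$-core $0$. Then $\Gamma_{8s}=L$ on $Q$. If $Q$ lies in $s$-core $0$, the difference vanishes. Otherwise $(k,l)\notin Q$, and

$$\Gamma_{8s}-\Gamma_s=\big(L-\min_QL\big)+\big(\min_QL-\max_Q\Gamma_s\big)+\big(\max_Q\Gamma_s-\Gamma_s\big)$$

is simple by (a), (14) and (b).

Second, assume that $Q$ lies in no $8s$-core. Then $\Gamma_{8s}$ is a nonnegative constant on $Q$, and we are done if $\Gamma_s$ vanishes on $Q$. Otherwise the position of $Q$ satisfies $|X-Y|\le6$. By (13), $|(\xi-k)-(\eta-l)|<8s$ on $Q$. Applying (13) at scale $8s$ shows that the position $(X',Y')$ of the $8s$-cell containing $Q$ satisfies $|X'-Y'|<3$. Hence $\Gamma_{8s}=8s\ge\max_Q\Gamma_s$ on $Q$, and the difference is simple.

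**Step 4: counting generators.** The box is the $\nu$-cell with position $(0,0)$. On the box, therefore,

$$L=\Gamma_\nu=\Gamma_1+\sum_{s\in\{1,8,\dots,\nu/8\}}(\Gamma_{8s}-\Gamma_s).$$

The orbit of an $s$-cell under translation by $(64s,64s)$ is determined by $a-b$ and $a\bmod64$. At most $128\nu/s$ orbits meet the box. For each of them, extend the $3s$ generators of one cell periodically along the orbit, and by zero elsewhere. By Step 3 and periodicity, $\Gamma_{8s}-\Gamma_s$ agrees on the box with a conic combination of these at most $384\nu$ functions.

Similarly, $\Gamma_1$ agrees on the box with a conic combination of the indicators of at most $16\nu$ orbits of points under translation by $(8,8)$. None of these generators depends on $(k,l)$. The nonnegative rank is thus at most $128\nu\log\nu+16\nu$. □

### A.7 Proof of Proposition 7

*Proof.* Write $\mathcal H$ for the polytope. It is the convex hull of the points given by 0–1 matrices $\pi$, which we call *pure*. Consider the system

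$$
h\ge0,\qquad\sum_ch_c=\mu,\qquad\sum_jy_j=\sum_c\rho_ch_c, \tag{15a}
$$

$$
\sum_{j\in S}y_j\le|S|\rho_l+\sum_c(\rho_c-\rho_l)^+h_c,\qquad\forall S\subseteq[\mu],\ l\in\{0,\dots,d\}. \tag{15b}
$$

**Step 1: the system describes $\mathcal H$.** This is the finite case of [13], and we include a proof. Pure points satisfy the system, because $\sum_c(\rho_c-\rho_l)^+h_c=\sum_j(y_j-\rho_l)^+$ at such points.

Conversely, let $(y;h)$ satisfy the system, and define

$$\Delta(\theta)=\sum_ch_c(\rho_c-\theta)^+-\sum_j(y_j-\theta)^+.$$

By (15b), $\Delta(\rho_l)\ge0$ for all $l$. By (15a), $\Delta(\theta)=0$ for large $|\theta|$. Since $\Delta$ is concave on each interval delimited by the $\rho_l$, including the two unbounded ones, $\Delta\ge0$ everywhere. Every convex piecewise linear function $G$ is an affine function plus a conic combination of functions $(\cdot-\theta)^+$. Hence $\sum_jG(y_j)\le\sum_ch_cG(\rho_c)$.

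Given an objective $(\beta;\gamma)$, let $\psi_j=\max_c(\beta_j\rho_c+\gamma_c)$ and $G(t)=\max_j(\beta_jt-\psi_j)$. Then $G(\rho_c)\le-\gamma_c$, so

$$\sum_j(\beta_jy_j-\psi_j)\le\sum_jG(y_j)\le\sum_ch_cG(\rho_c)\le-\sum_c\gamma_ch_c.$$

Thus $\beta^\top y+\gamma^\top h\le\sum_j\psi_j$, which is the maximum of the objective over $\mathcal H$. As the objective is arbitrary, $(y;h)\in\mathcal H$.

**Step 2: factoring the slacks.** Consider a pure point and an inequality (15b) with $|S|=k$. Let $Y_k$ be the sum of the $k$ largest entries of $y$. The slack is

$$
\Big[Y_k-\sum_{j\in S}y_j\Big]+\Big[k\rho_l+\sum_c(\rho_c-\rho_l)^+h_c-Y_k\Big]. \tag{16}
$$

By [1], there is a sorting network on $\mu$ wires with $O(\mu\log\mu)$ comparators. Run it on $\chi^S$ and on $y$ in parallel. The inner product of the two vectors starts at $\sum_{j\in S}y_j$ and ends at $Y_k$. A comparator with inputs $(\chi',\chi'')$ in the first run and $(y',y'')$ in the second increases this product by

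$$(\chi'-\chi'')^+(y''-y')^++(\chi''-\chi')^+(y'-y'')^+.$$

Each summand is a nonnegative function of $S$ times a nonnegative function of $y$. The first bracket of (16) therefore has nonnegative rank $O(\mu\log\mu)$.

For $i\in[d]$, let $H_i=\sum_{c\ge i}h_c\in\{0,\dots,\mu\}$ and $\epsilon_i=\rho_i-\rho_{i-1}\ge0$. Then

$$Y_k=k\rho_0+\sum_{i=1}^d\epsilon_i\min\{k,H_i\},\qquad k\rho_l+\sum_c(\rho_c-\rho_l)^+h_c=k\rho_0+\sum_{i\le l}\epsilon_ik+\sum_{i>l}\epsilon_iH_i.$$

The second bracket of (16) thus equals $\sum_i\epsilon_iL_{k,l}(H_i,i)$. For each pure point, this is a conic combination of columns of the matrix of Proposition 6, with $\nu=\max\{\mu,d\}+1$. So the second bracket has nonnegative rank $O((\mu+d)\log(\mu+d))$.

The inequalities $h\ge0$ add $d+1$ rows, and (F1) gives the result. □

### A.8 Proof of Proposition 8

*Proof.* Let $(x;y;z)$ satisfy (1), and let $\zeta_{f,g}$ be the sum of $z_{i,j}$ over $N_f\times M_g$. The matrix with entries $\pi_{i,g}=\sum_{j\in M_g}z_{i,j}$ and $\pi_{i,0}=1-\sum_jz_{i,j}$ certifies (4a). The argument for (4b) is symmetric.

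Conversely, let matrices $\pi$ and $\pi'$ certify (4a) and (4b). For $i\in N_f$ and $j\in M_g$, set $z_{i,j}=\pi_{i,g}\pi'_{j,f}/\zeta_{f,g}$ if $\zeta_{f,g}>0$, and $z_{i,j}=0$ otherwise. Since $\sum_{i\in N_f}\pi_{i,g}=\zeta_{f,g}=\sum_{j\in M_g}\pi'_{j,f}$, we obtain

$$\sum_{j\in M_g}z_{i,j}=\pi_{i,g},\qquad\sum_{i\in N_f}z_{i,j}=\pi'_{j,f}.$$

Hence $(x;y;z)$ satisfies (1).

By Proposition 7, the number of inequalities needed for (4a)–(4b) is $O(\log(n+m))$ times

$$\sum_f(|N_f|+d_v)+\sum_g(|M_g|+d_u)=n+m+2d_ud_v.\qquad\square$$

### A.9 Proof of Proposition 9

*Proof.* Set $u_0=0$. For $(k,l)\in[n]\times[m]$, let $\theta=u_{k-1}$ and consider

$$
\sum_{j\ne l}(y_j-\theta s_j)\le\sum_i(u_i-\theta)^+\frac{x_i}{u_i}. \tag{17}
$$

On $\mathcal G^{n,m}$, we have $y_j-\theta s_j\le(y_j-\theta)^+$. The NSNM requirement gives $\sum_j(y_j-\theta)^+=\sum_i(x_i-\theta)^+$, and convexity gives $(x_i-\theta)^+\le(u_i-\theta)^+x_i/u_i$. Thus (17) is valid.

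Let point $(i,j)$ be $(u_ie^i;u_ie^j;e^j)\in\mathcal G^{n,m}$. The slack of inequality $(k,l)$ at this point is $(u_i-u_{k-1})^+$ if $j=l$, and $(u_{k-1}-u_i)^+$ if $j\ne l$. In particular, the $nm$ diagonal entries of this matrix are positive.

Consider distinct pairs $(i,j)$ and $(i',j')$ with $i\le i'$. If $j=j'$, then $i<i'$, and inequality $(i',j')$ is tight at point $(i,j)$. If $j\ne j'$, inequality $(i,j)$ is tight at point $(i',j')$. So no term of a nonnegative factorization is positive at two diagonal entries. By (F1), $\operatorname{xc}(\mathcal{PG}^{n,m})\ge nm$.

For $n=m$, Proposition 8 with $d_v=1$ gives $\operatorname{xc}(\mathcal{PS}^{n,n})=O(n\log n)$. The face $x=u$ is a permutahedron with $n!$ vertices, so (F2) gives $\operatorname{xc}(\mathcal{PS}^{n,n})\ge\log n!=\Omega(n\log n)$. □
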